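\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\RR}{\mathcal R}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Global control of travelling walls]
{Global control of travelling walls in a ferromagnetic nanowire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the damped Landau--Lifschitz equation on an infinite nanowire, controlled by the intensity of a uniform axial magnetic field. The states are the finite-energy magnetizations with prescribed, opposite limits at the two ends. We prove that every such state, however far from a wall, can be steered in large time to a single wall with prescribed limiting position, by an arbitrarily weak field. The same holds for the travelling walls whose driving field is below the stability threshold, with a control exceeding that field in modulus by an arbitrarily small amount. The resulting trajectories are stable. We also prove that, if the field is not bounded a priori, then from a residual set of initial states the system is approximately controllable to every state, in every positive time. For these initial states the angle of the wall can be controlled as well as its position.
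\end{abstract}

\maketitle

\section{Introduction and main results}

A thin ferromagnetic wire tends to be magnetized along its axis, in one direction or the other. The transition layers between the two directions are called walls, and a magnetic field sets them in motion. We use the one dimensional model whose control was first studied by Carbou, Labb\'e and Tr\'elat \cite{CLT}. The wire is the axis $\R e_1$ of $\R^3$, and the magnetic moment $u(t,x)\in S^2$ solves the Landau--Lifschitz equation
\begin{equation}\label{LL}
u_t=-u\wedge h_\delta(u)-\alpha\,u\wedge(u\wedge h_\delta(u)),
\qquad
h_\delta(u)=u_{xx}-u_2e_2-u_3e_3+\delta(t)e_1 .
\end{equation}
The control is the scalar function $\delta(\cdot)$. The damping coefficient $\alpha>0$ is fixed throughout; it equals $1$ in \cite{CLT}.

Let $R_\theta$ be the rotation of angle $\theta$ about $e_1$, and let
\[
M_0(x)=\Big(\tanh x,\ 0,\ \frac1{\cosh x}\Big).
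\]
The \emph{walls} are the maps $R_\theta M_0(\cdot-\sigma)$. Under a constant field $\delta$ they give rise to the \emph{travelling walls}
\[
u^{\delta,\theta,\sigma}(t,x)=R_{\delta t+\theta}M_0(x+\alpha\delta t-\sigma).
\]
The energy and the state space are
\[
E(u)=\frac12\int_\R\big(|u_x|^2+u_2^2+u_3^2\big)\,dx,
\qquad
\HH=\{u\in M_0+H^1(\R,\R^3):\ |u|=1\}.
\]
Thus $\HH$ consists of all maps of finite energy with $u(\pm\infty)=\pm e_1$. It is complete and separable for the $H^1$ distance, and \eqref{LL} is globally well posed in it (Lemma \ref{cauchy}).

The stability of $M_0$ was proved in \cite{CL}. The theorem of \cite{CLT} states that a solution starting $H^2$-close to a wall can be brought, in large time, close to a travelling wall with prescribed $\sigma$ and prescribed small $\delta$; see \cite{CLT2} for smooth controls. Stability was later established for constant fields up to the optimal threshold $|\delta|<1$ by Jizzini \cite{J}, and for small $H^1$ perturbations and small time-dependent fields by C\^ote and Ignat \cite{CI}. Two walls moving apart are treated in \cite{CF}, and bound pairs of walls in \cite{F}. For a wire of finite length and a localized solenoid, approximate controllability between steady states of the same energy level is proved in \cite{PT}. All these results concern data near particular solutions or configurations. Our first theorem has no such restriction.

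\begin{theorem}\label{thm1}
Let $u_0\in\HH$ be arbitrary, and let $\delta_0>0$, $\delta_*\in(-1,1)$, $\sigma_*\in\R$ and $\eps>0$. There exist $T>0$, $\theta_*\in\R$, a neighborhood $V$ of $u_0$ in $\HH$, and a piecewise constant control with
\[
|\delta(t)|\le|\delta_*|+\delta_0\ \text{ for } t\ge0,
\qquad \delta(t)=\delta_*\ \text{ for } t\ge T,
\]
such that every solution of \eqref{LL} with this control and with $u(0)\in V$ satisfies
\begin{equation}\label{c1}
\|u(t)-u^{\delta_*,\theta_*,\sigma_*}(t)\|_{H^2}\le\eps\quad\text{for all } t\ge T,
\end{equation}
and, for some $\theta',\sigma'$ with $|\theta'-\theta_*|+|\sigma'-\sigma_*|\le\eps$,
\begin{equation}\label{c2}
\|u(t)-u^{\delta_*,\theta',\sigma'}(t)\|_{H^2}\longrightarrow0\quad\text{exponentially as } t\to+\infty .
\end{equation}
For the solution starting from $u_0$ itself, $(\theta',\sigma')=(\theta_*,\sigma_*)$.
\end{theorem}

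With $\delta_*=0$, an arbitrarily weak field therefore reduces any pattern of domains in $\HH$ to one wall, and places that wall at a chosen point. When $u_0$ is a wall, the proof gives for $V$ an $H^1$ ball of radius proportional to $\eps$ (for small $\eps$), which is the local situation of \cite{CLT}. For general $u_0$ the proof is by contradiction, and it gives neither an explicit control nor a bound on $T$.

The difficulty is that two neighboring walls whose angles differ by $\pi$ repel each other. A field that pushes them together produces a bound pair and need not annihilate them. We use the fact that such a pair stops precessing while a free wall goes on. By waiting, one can change their relative angle and turn a repulsion into an attraction.

\begin{remark}
Both the precession and the free wall are needed. Without the term $u\wedge h_\delta(u)$, a map that makes three half-turns in the circle $\{u_2=0\}$ does so forever, and no control brings it near a wall. If instead one keeps \eqref{LL} but imposes the limit $e_1$ at both ends, the symmetry $u(-x)=R_\pi u(x)$ is preserved by every control. It forces $u(t,0)\in\{\pm e_1\}$, so a symmetric state with $u(0,0)=-e_1$ never approaches the ground state $e_1$.
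\end{remark}

The angle $\theta_*$ is not prescribed in Theorem \ref{thm1}. Its controllability was left open in \cite{CLT}, where a negative answer was expected. That expectation is right in two cases. Starting exactly from a wall, the solution remains a wall under every control \cite{GRS}, and $\sigma+\alpha\theta$ is conserved. Starting near a wall, $\sigma+\alpha\theta$ is almost conserved if $|\delta|$ is bounded by a given constant less than $1$ (Proposition \ref{stab}). With strong fields and generic data, the answer is the opposite.

\begin{theorem}\label{thm2}
There is a dense $G_\delta$ subset $\mathcal G$ of $\HH$ such that the following holds for all $u_0\in\mathcal G$, $T>0$ and $\eps>0$.
\begin{enumerate}
\item[(i)] For every $u^*\in\HH$ there is a piecewise constant control on $[0,T]$, with at most three switchings, for which the solution starting from $u_0$ satisfies $\|u(T)-u^*\|_{H^1}\le\eps$.
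\item[(ii)] For all $\delta_*\in(-1,1)$ and $\theta_*,\sigma_*\in\R$ there is a piecewise constant control, equal to $\delta_*$ for $t\ge T$, such that \eqref{c1} and \eqref{c2} hold for all solutions starting in a neighborhood of $u_0$.
\end{enumerate}
\end{theorem}

No bound on the amplitude of the control is claimed here, and the proof uses the infinite length of the wire. One cannot take $\mathcal G=\HH$, since the walls must be excluded. We do not know whether the angle can be controlled from every state other than a wall.

Several tools come from earlier work. Letting the energy dissipate, and using the control only to cross its critical levels, is the strategy of \cite{CKX,CX} for maps from a circle to a sphere; there the control is a function of both time and space. Our coordinates on chains of walls are of the usual modulation type \cite{CL,CI,CF}. Exponential interaction laws for fronts go back to \cite{CP}, and we obtain ours from a complex version of the discrepancy function used in \cite{BOS,BS}. The local Proposition \ref{stab} is a variant of the results of \cite{J,CI}. Theorem \ref{thm2} uses the stereographic form of the equation \cite{LN} and Birkhoff's transitivity argument. Strong fields are also used, to push a map towards a pole, in \cite{Liu,JT}.

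\section{Proof of Theorem \ref{thm1}}

The main step is Proposition \ref{main}, which says that weak controls bring the energy arbitrarily close to that of one wall. A stability estimate then finishes the proof. We write $\|\cdot\|$ for the norm of $L^2(\R)$. Piecewise constant controls have finitely many pieces.

\subsection{The system in first order variables}

The tangent plane to $S^2$ at $u$ is a complex line, with $iv=u\wedge v$ and Hermitian product $\langle v,w\rangle=v\cdot w+i\,v\cdot(iw)$. The covariant derivative $Dv=v_x+(v\cdot u_x)u$ of tangent fields along $u$ commutes with $i$ and is compatible with this product. Set
\[
m=u\cdot e_1,\quad \xi=\xi(u)=e_1-mu,\quad \tau=Du_x+m\xi,\quad p=u_x-\xi,\quad q=u_x+\xi .
\]
Then $|\xi|^2=1-m^2$, $m_x=u_x\cdot\xi$, $i\xi=-e_1\wedge u$ and $D\xi=-mu_x$. Equation \eqref{LL} becomes
\begin{equation}\label{LLc}
u_t=\mu(\tau+\delta\xi),\qquad \mu=\alpha-i,
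\end{equation}
and we have
\begin{equation}\label{pq}
Dp=mp+\tau,\qquad Dq=-mq+\tau,\qquad 4m_x=|q|^2-|p|^2 .
\end{equation}
The energy density has the classical Bogomolny decompositions
\begin{equation}\label{bog}
\EE=\tfrac12(|u_x|^2+|\xi|^2)=m_x+\tfrac12|p|^2=-m_x+\tfrac12|q|^2 .
\end{equation}
In particular $E(u)=2+\frac12\|p\|^2$ on $\HH$, and $p=0$ exactly for the walls.

For a bounded interval $I$, let $Y(I)=H^1(I;L^2)\cap L^2(I;H^2)$, with the norm $\|v\|_{L^\infty H^1}+\|v_t\|_{L^2L^2}+\|v_{xx}\|_{L^2L^2}$. It embeds in $C(\bar I;H^1)$. If $|I|\le1$ and $t_0\in\bar I$, the Gagliardo--Nirenberg inequalities give
\begin{equation}\label{GN}
\|v_x\|_{L^4(I\times\R)}\le C|I|^{1/8}\|v\|_{Y(I)},\qquad
\|v-v(t_0)\|_{L^\infty(I\times\R)}\le C|I|^{1/4}\|v\|_{Y(I)} .
\end{equation}
The following facts are essentially known (see \cite[Theorem 4.1]{CI}). We prove them in the form that we need.

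\begin{lemma}\label{cauchy}
For $u_0\in\HH$ and $\delta$ locally bounded, \eqref{LL} has a unique solution with $u(0)=u_0$ and $u-M_0\in Y(0,T)$ for all $T$. When $\|u_0-M_0\|_{H^1}$ and $\|\delta\|_{L^\infty(0,T)}$ stay bounded, $u-M_0$ is bounded in $Y(0,T)$ and is a Lipschitz function of $(u_0,\delta)$ for the $H^1\times L^2(0,T)$ distance. The energy is absolutely continuous in time, and
\begin{equation}\label{energy}
\frac{dE}{dt}=-\alpha\|\tau\|^2-\alpha\delta\int_\R m|p|^2
\le-\frac\alpha2\|\tau\|^2+\alpha\delta^2E .
\end{equation}
If $\delta$ is constant on $[0,T]$, with $T>0$, then $\|u(T)-M_0\|_{H^3}$ is bounded in terms of $T$ and of bounds for $|\delta|$ and $\|u_0-M_0\|_{H^1}$.
\end{lemma}

\begin{proof}
Write \eqref{LLc} as
\begin{equation}\label{quasi}
u_t-\alpha u_{xx}+u\wedge u_{xx}=g(u):=\alpha|u_x|^2u+(m+\delta)(\alpha\xi+e_1\wedge u).
\end{equation}
Let $a(t,x)$ be measurable with $|a|\le2$, and let $T\le1$. Testing $v_t-\alpha v_{xx}+a\wedge v_{xx}=f$ against $v_{xx}$ gives $\|v\|_{Y(0,T)}\le C(\|v(0)\|_{H^1}+\|f\|_{L^2L^2})$. By the method of continuity, this linear problem is uniquely solvable. Given $a$ in a large ball of $M_0+Y(0,T)$ with $a(0)=u_0$, solve $u_t-\alpha u_{xx}+a\wedge u_{xx}=g(a)$ with $u(0)=u_0$. By \eqref{GN}, for $T$ small in terms of the stated bounds we have $|a|\le2$, and $a\mapsto u$ maps the ball into itself with Lipschitz constant $O(T^{1/4})$. This gives local existence, and the same difference estimate gives uniqueness and Lipschitz dependence. The function $n=|u|^2-1$ solves
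\[
n_t=\alpha n_{xx}+2\alpha\big(|u_x|^2-m(m+\delta)\big)n,
\]
with a coefficient in $L^1_tL^\infty_x$. Hence $n=0$.

Next, $dE/dt=-\int\tau\cdot u_t$. For any complex constant $\lambda$, \eqref{pq} and an integration by parts give $\int\tau\cdot\lambda\xi=\int m\,p\cdot\lambda p=\re\lambda\int m|p|^2$. With $\lambda=\mu$ we get the equality in \eqref{energy}. With $\lambda=1$ we get $|\int m|p|^2|\le\|\tau\|\sqrt{2E}$, and hence the inequality. So $E$ and $\|u_t\|_{L^2L^2}$, and with them $\|u-M_0\|_{H^1}$, are bounded on bounded time intervals, and the local result can be iterated.

For the last assertion, keep $\delta$ constant on $[0,2T]$. Choose $t_1<T/4$ at which $\|u_{xx}(t_1)\|$ is bounded. Lipschitz dependence, applied to the space translates of $u$, bounds $u_x$ in $Y(t_1,2T)$, and so bounds $u_t$ in $L^2(t_1,2T;H^1)$. Choose $t_2\in(t_1,T/2)$ at which $u$ has a bounded time derivative in $H^1$. Lipschitz dependence, applied to the time translates, bounds $u_t$ in $L^\infty(t_2,3T/2;H^1)$. Solving \eqref{quasi} for $u_{xx}$ bounds $u_{xx}$ in the same space. The bound at $t=T$ follows by weak lower semicontinuity.
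\end{proof}

\subsection{Coordinates near a chain of walls}

For $Z=\sigma+i\theta$ and an integer $j$, set
\[
W_j^Z(x)=R_\theta M_0\big((-1)^{j+1}(x-\sigma)\big),\qquad W^Z=W_1^Z .
\]
This is a wall for odd $j$ and a reversed wall for even $j$. We have $\partial_\sigma W_j^Z=(-1)^j\xi(W_j^Z)$ and $\partial_\theta W_j^Z=e_1\wedge W_j^Z$. These two fields are orthogonal and have squared norm $2$. For $v:\R\to\R^3$, define
\begin{gather*}
\Pi_j^Z(v)=\frac12\int_\R v\cdot\partial_\sigma W_j^Z+\frac i2\int_\R v\cdot\partial_\theta W_j^Z,\\
d_j(v,Z)^2=\int_\R|v-W_j^Z|^2\e^{-|x-\sigma|}\,dx .
\end{gather*}
Directly from the definition,
\begin{equation}\label{Pi}
\Pi_j^Z(W_j^Z)=0,\quad \Pi_j^Z(\xi(W_j^Z))=(-1)^j,\quad
\Pi_j^Z(W_j^Z\wedge v)=(-1)^{j+1}i\,\Pi_j^Z(v).
\end{equation}
All derivatives of $W_j^Z$ in $Z$ are $O(\e^{-|x-\sigma|})$. Differentiating the first identity therefore shows that the differential of $Z\mapsto\Pi_j^Z(u)$ is $-\mathrm{Id}+O(d_j(u,Z))$.

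For $N$ odd, let $\UU_N(\eta)$ be the set of $u\in\HH$ for which there are $Z_j^0=\sigma_j^0+i\theta_j^0$, $1\le j\le N$, with
\[
\sigma_{j+1}^0-\sigma_j^0>1/\eta,\qquad \sup_{J_j}\big|u-W_j^{Z_j^0}\big|<\eta .
\]
Here $J_j$ is the set of points for which $\sigma_j^0$ is a nearest center. Then $d_j(u,Z_j^0)\le C\eta$. Looking at the points where $|m|<\eta$, we see that for small $\eta$ the $Z_j^0$ are determined by $u$ up to $O(\eta)$, modulo $2\pi i$. By the implicit function theorem, for $\eta$ below a fixed $\eta_0$ the equation $\Pi_j^Z(u)=0$ has exactly one solution $Z_j(u)$ in a disc of fixed small radius about $Z_j^0$, and
\begin{equation}\label{Zclose}
|Z_j(u)-Z_j^0|+d_j(u,Z_j(u))\le C\,d_j(u,Z_j^0)\le C\eta .
\end{equation}
This defines maps $Z_j=\sigma_j+i\theta_j:\UU_N(\eta_0)\to\C/2\pi i\mathbb Z$, which are locally restrictions of $C^1$ functions on $M_0+L^2$. From now on, $\Pi_j$ and $d_j$ are taken at $Z=Z_j(u)$.

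Along a solution that stays in $\UU_N(\eta_0)$, differentiate $\Pi_j(u)=0$ and use \eqref{LLc} and \eqref{Pi}. For almost every $t$,
\begin{equation}\label{mod}
\dot Z_j=\mu_j\big((-1)^j\delta+\Pi_j(\tau)\big)+O\big(d_j(\|\tau\|+|\delta|)\big),
\qquad \mu_j=\alpha+(-1)^ji .
\end{equation}
We measure the interaction of neighboring walls by
\[
G_j=4\exp\big(\bar Z_j-\bar Z_{j+1}\big)\quad(1\le j\le N-1),\qquad G_0=G_N=0 .
\]

\begin{lemma}\label{static}
Let $E_0>0$. There are $\eps_0,C>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following holds. If $u\in\HH\cap(M_0+H^2)$, $E(u)\le E_0$ and $\|\tau\|\le\eps$ with $0<\eps\le\eps_0$, then $u\in\UU_N(\omega(\eps))$ for some odd $N$, and for $1\le j\le N$,
\[
|E(u)-2N|\le C\eps,\qquad |G_j|\le C\eps,\qquad
|\Pi_j(\tau)-G_j+G_{j-1}|\le\omega(\eps)\eps .
\]
\end{lemma}

\begin{proof}
It suffices to consider a sequence of such maps with $\eps\to0$, and to prove the assertions along a subsequence, with $o(1)$ in place of $\omega$. We omit the index of the sequence. Let $F=\langle p,q\rangle$. By \eqref{pq},
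\begin{equation}\label{F}
F_x=\langle\tau,q\rangle+\langle p,\tau\rangle,\qquad\text{so that}\qquad \|F\|_{L^\infty}\le C\eps .
\end{equation}

\emph{Step 1: the walls.} Since $Du_x$ is bounded in $L^2$, $u_x$ is bounded in $L^\infty$ and $u_{xx}$ in $L^2$. Any sequence of translates of $u$ thus has a subsequence converging in $C^1_{\rm loc}$. For the limit $v$ we have $\tau=0$ and $|p||q|=0$. By \eqref{pq}, one of $p,q$ then vanishes identically. Hence $v_x=\pm\xi(v)$, and $v$ is a wall, a reversed wall, or one of the constants $\pm e_1$.

Apply this at the zeros of $m$. They are eventually simple, their mutual distances tend to infinity, and each carries a fixed amount of energy. After extraction they are $x_1<\dots<x_N$, with $N$ fixed and odd. After a further extraction, $u(x_j+\cdot)\to W_j^{i\theta_j^0}$ in $C^1_{\rm loc}$ for some $\theta_j^0$. Put $Z_j^0=x_j+i\theta_j^0$. At points whose distance to the zeros tends to infinity we have $|m|\to1$, since a nonconstant limit would produce another zero. Therefore $u\in\UU_N(o(1))$, and $Z_j=Z_j^0+o(1)$.

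Let $y_j$ be a maximum point of $|m|$ on $[x_j,x_{j+1}]$, and let $y_0=-\infty$, $y_N=+\infty$. The distance from $y_j$ to the zeros tends to infinity. So $u-W_j^{Z_j^0}\to0$ uniformly on $I_j=(y_{j-1},y_j)$. As $m_x(y_j)=0$, \eqref{pq} and \eqref{F} give
\begin{equation}\label{ends}
|p(y_j)|^2=|q(y_j)|^2=|F(y_j)|\le C\eps,\qquad 1-|m(y_j)|\le|\xi(y_j)|^2\le C\eps .
\end{equation}
All these quantities vanish at $y_0$ and $y_N$.

\emph{Step 2: the energy.} Let $j$ be odd and $\chi=\tanh(x-x_j)$. On $I_j$ we eventually have $|m-\chi|\le1/4$, so
\[
(\chi|p|^2)_x=(1-\chi^2+2m\chi)|p|^2+2\chi\,\tau\cdot p\ge\tfrac12|p|^2-2|\tau||p| .
\]
With \eqref{ends}, this gives $\int_{I_j}|p|^2\le C\eps$. For even $j$ we get $\int_{I_j}|q|^2\le C\eps$ in the same way. By \eqref{bog} and \eqref{ends}, each $I_j$ carries the energy $2+O(\eps)$, so $|E(u)-2N|\le C\eps$. Together with the local convergence, this implies, for every $R>0$,
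\begin{equation}\label{tight}
\int_{\{\min_j|x-x_j|>R\}}\EE\,dx\longrightarrow2N(1-\tanh R).
\end{equation}

\emph{Step 3: the force on a wall.} By \eqref{tight}, the fields $\xi$ and $e_1\wedge u$, restricted to $I_j$ and extended by zero, differ from $(-1)^j\partial_\sigma W_j^{Z_j}$ and $\partial_\theta W_j^{Z_j}$ by $o(1)$ in $L^2$. Integrate \eqref{F} over $I_j$, using $q-p=2\xi$ and Step 2. Up to $O(\eps^{3/2})$, the result is $2\int_{I_j}\langle\tau,\xi\rangle$ for odd $j$, and $-2\int_{I_j}\langle\xi,\tau\rangle$ for even $j$. Since $\langle\tau,\xi\rangle=\tau\cdot\xi-i\,\tau\cdot(e_1\wedge u)$, in both cases
\begin{equation}\label{jump}
F(y_j)-F(y_{j-1})=-4\Pi_j(\tau)+o(\eps).
\end{equation}

\emph{Step 4: the value of $F(y_j)$.} Let $j<N$ be odd. Then $m\ge0$ on $[x_j,x_{j+1}]$, and $m\ge1/2$ on $[x_j+1,x_{j+1}-1]$. Let $Q$ and $P$ be the parallel transports of $q(x_j)$ and $p(x_{j+1})$ along $u$ to the point $y_j$. Variation of constants in \eqref{pq} gives
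\[
q(y_j)=Q\,\e^{-\int_{x_j}^{y_j}m}+O(\eps),\qquad
p(y_j)=P\,\e^{-\int_{y_j}^{x_{j+1}}m}+O(\eps).
\]
The left-hand sides are $O(\sqrt\eps)$, so
\begin{equation}\label{FPQ}
F(y_j)=\langle P,Q\rangle\,\e^{-\int_{x_j}^{x_{j+1}}|m|}+O(\eps^{3/2}).
\end{equation}
Since $1-|m|\le2\EE$ and $\int_0^\infty(1-\tanh x)\,dx=\log2$, \eqref{tight} shows that the last integral equals $x_{j+1}-x_j-\log4+o(1)$.

Along a wall or reversed wall of angle $\theta$, the field $\xi/|\xi|$ is parallel. It equals $e_1$ at the center and tends to $\mp R_\theta e_3$ at the pole $\pm e_1$. Moreover, a unit parallel field $\nu$ along $u$ satisfies $\nu_x=-(\nu\cdot u_x)u$, so that $|(\nu_2,\nu_3)_x|\le\EE$, while $|\nu_1|\le|\xi|$. By \eqref{tight}, the change of $\nu$ over $[x_j+R,x_{j+1}-R]$ is thus arbitrarily small in the limit when $R$ is large. As $q(x_j)\to2e_1$ and $p(x_{j+1})\to-2e_1$, we obtain
\[
Q\to-2R_{\theta_j^0}e_3,\qquad P\to2R_{\theta_{j+1}^0}e_3,\qquad
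\langle P,Q\rangle\to-4\e^{i(\theta_{j+1}^0-\theta_j^0)} .
\]
For even $j$, transport $p$ from $x_j$ and $q$ from $x_{j+1}$. Then \eqref{FPQ} holds with $P\to-2R_{\theta_j^0}e_3$ and $Q\to2R_{\theta_{j+1}^0}e_3$. At the pole $-e_1$ the rotation $R_\theta$ acts as $\e^{-i\theta}$, so $\langle P,Q\rangle$ has the same limit as before. In both cases
\[
F(y_j)=-4G_j(1+o(1))+O(\eps^{3/2}).
\]
By \eqref{F}, $G_j=O(\eps)$, and hence $F(y_j)=-4G_j+o(\eps)$. Now \eqref{jump} gives the last assertion.
\end{proof}

\subsection{Elimination of the extra walls}

Fix $u_0\in\HH$ and $\delta_0>0$. Let $\RR$ be the set of states that can be reached from $u_0$ in finite time by piecewise constant controls with $|\delta|\le\delta_0$.

\begin{proposition}\label{main}
One has $\inf_{\RR}E=2$.
\end{proposition}

With the zero control, the energy decreases and $\int_0^\infty\|\tau\|^2dt<\infty$. By Lemma \ref{static}, the energy then tends to twice an odd integer. Hence $\inf_\RR E=2N$ with $N$ odd. In the rest of this subsection we assume that $N\ge3$, and we derive a contradiction.

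For $0<\kappa\le\delta_0$, call \emph{$\kappa$-trajectory} a solution on $[0,\infty)$ with $u(0)\in\RR$ and $E(u(0))\le2N+\kappa$, whose control is piecewise constant and satisfies $|\delta|\le\kappa$. Such initial states exist for every $\kappa$. A $\kappa$-trajectory stays in $\RR$, so its energy never falls below $2N$. In the next two lemmas, $o(\cdot)$ refers to $\kappa\to0$, uniformly over all $\kappa$-trajectories and all $t\ge0$.

\begin{lemma}\label{motion}
There is $C_0$ such that, for small $\kappa$, every $\kappa$-trajectory satisfies
\[
E(u(t))\le2N+C_0\kappa,\qquad u(t)\in\UU_N(o(1)),\qquad |G_j(t)|\le C_0\kappa,
\]
and
\begin{equation}\label{toda}
\dot Z_j=\mu_j\big((-1)^j\delta+G_j-G_{j-1}\big)+r_j,\qquad
\int_t^{t+1/\kappa}|r_j|=o(1).
\end{equation}
\end{lemma}

\begin{proof}
Take $E_0=2N+1$, and consider a time at which $E\le E_0$. If $\|\tau\|\le\kappa\sqrt{2E_0}$, Lemma \ref{static} gives $E\le2N+C_1\kappa$, with a constant $C_1\ge1$. Otherwise $dE/dt\le0$ by \eqref{energy}. Hence $E\le2N+C_1\kappa$ at all times. Integrating \eqref{energy} and using $E\ge2N$, we get
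\begin{equation}\label{L2}
\int_t^{t+1/\kappa}\|\tau\|^2\le C\kappa,\qquad\text{and so}\qquad
\int_t^{t+1/\kappa}(\|\tau\|+\kappa)\le C .
\end{equation}
In particular $\|\tau(t')\|\le C\sqrt\kappa$ for some $t'\in[t,t+1]$, and then $u(t')\in\UU_N(o(1))$. By \eqref{LLc} and \eqref{L2}, $u(t)-u(t')$ is $O(\kappa^{1/2})$ in $L^2$, hence $O(\kappa^{1/4})$ in $L^\infty$. Thus $u(t)\in\UU_N(o(1))$, and $d_j=o(1)$.

By \eqref{mod} and \eqref{L2}, each $Z_j$ has variation at most $C$ on $[t,t+1/\kappa]$. At some time in this interval $\|\tau\|\le C\kappa$, and there $|G_j|\le C\kappa$. This gives the bound on $G_j(t)$.

At times when $\|\tau\|\le\sqrt\kappa$, we use \eqref{mod} and Lemma \ref{static} with $\eps=\|\tau\|+\kappa$ to get $|r_j|\le o(1)(\|\tau\|+\kappa)$. At the other times, $|r_j|\le C(\|\tau\|+\kappa)\le C\kappa^{-1/2}\|\tau\|^2$. Now \eqref{toda} follows from \eqref{L2}.
\end{proof}

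The next lemma says that, on the scale $\kappa$, all interactions must be purely repulsive.

\begin{lemma}\label{repulsive}
Along $\kappa$-trajectories, $G_j(t)=-|G_j(t)|+o(\kappa)$.
\end{lemma}

\begin{proof}
Write $G=(G_1,\dots,G_{N-1})$. Let $\KK\subset\C^{N-1}$ be the set of limits of sequences $G(v_n)/\kappa_n$, where $\kappa_n\to0^+$, $v_n\in\RR$ and $E(v_n)\le2N+M\kappa_n$ for some $M$ independent of $n$. This set is a cone. By Lemma \ref{motion} and compactness, it suffices to prove that $\KK\subset(-\infty,0]^{N-1}$.

For a real constant $a$, consider the system
\begin{equation}\label{ode}
g_j'=g_j\Big(2\alpha(-1)^ja+\overline{\mu_jf_j-\mu_{j+1}f_{j+1}}\Big),
\qquad f_j=g_j-g_{j-1},\quad g_0=g_N=0 .
\end{equation}
We claim that a solution starting in $\KK$ exists for all positive times and stays in $\KK$. Take $v_n$, $\kappa_n$, $M$ as above, with $M\ge|a|$. The solution $u_n$ starting from $v_n$ with control $a\kappa_n$ is an $M\kappa_n$-trajectory for large $n$. By Lemma \ref{motion} and the identity $\mu_j+\mu_{j+1}=2\alpha$, the functions $s\mapsto G(u_n(s/\kappa_n))/\kappa_n$ are uniformly bounded and solve \eqref{ode} up to an error tending to $0$ in $L^1_{\rm loc}$. By Gronwall's lemma they converge locally uniformly on $[0,\infty)$ to the solution of \eqref{ode}. Its values lie in $\KK$ because $E(u_n)\le2N+C_0M\kappa_n$. This proves the claim.

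Let $S(g)=\sum_j\re g_j$. For $a=0$, summation by parts gives
\[
S'=\re\sum_{j=1}^Nf_j\,\overline{\mu_jf_j}=\alpha\sum_{j=1}^N|f_j|^2\ge cS^2,\qquad c>0 .
\]
A solution with $S(0)>0$ would blow up. So $S\le0$ on $\KK$, and hence on its closure $\overline\KK$. By continuous dependence, a solution starting in $\overline\KK$ stays there as long as it exists.

Let $g\in\KK$. Running \eqref{ode} for a time proportional to $1/|a|$ and letting $a\to\pm\infty$, we see that $(\lambda^{(-1)^j}g_j)_j\in\overline\KK$ for every $\lambda>0$. Since $\overline\KK$ is a closed cone, it contains the two vectors obtained from $g$ by setting to zero all even components, or all odd components. For these data and $a=0$, system \eqref{ode} decouples into
\[
g_j'=2\alpha|g_j|^2 .
\]
All real parts are then nondecreasing. If some $g_j(0)$ lies outside $(-\infty,0]$, then $S$ tends to $+\infty$ in finite time, which is impossible in $\overline\KK$. Hence $g\in(-\infty,0]^{N-1}$.
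\end{proof}

\begin{proof}[End of the proof of Proposition \ref{main}]
Set
\[
\ell_j=\sigma_{j+1}-\sigma_j>0,\qquad b_j=|G_j|,\qquad \varphi=\theta_1-\theta_2 .
\]
Then $b_1=4\e^{-\ell_1}$ and $\re G_1=b_1\cos\varphi$. By Lemma \ref{repulsive}, we may replace $G_j$ by $-b_j$ in \eqref{toda}. Taking real and imaginary parts for $j=1,2,3$ gives
\begin{equation}\label{ratchet}
\begin{aligned}
\dot\ell_1&=\alpha(2\delta+2b_1-b_2)+\tilde r_1,\\
\dot\ell_2&=\alpha(-2\delta+2b_2-b_1-b_3)+\tilde r_2,\\
\dot\varphi&=b_2+\tilde r_3 .
\end{aligned}
\end{equation}
Let $\Lambda=4C_0+6$ and $\eta=\min\{\alpha/2,\,1/(4+4\Lambda)\}$. Fix $\kappa$ so small that, along all $\kappa$-trajectories and for all $t\le t'$,
\begin{equation}\label{errors}
\int_t^{t'}|\tilde r_k|\le\eta\big(1+\kappa(t'-t)\big),\qquad |G_1+b_1|\le\kappa/6 .
\end{equation}
Fix an initial state in $\RR$ with energy at most $2N+\kappa$. For $L\ge0$, consider the $\kappa$-trajectory from this state with the control
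\[
\delta(t)=\kappa\ \text{ for } t<L/\kappa,\qquad \delta(t)=-\kappa\ \text{ for } t\ge L/\kappa,
\]
and let $t_L=(1+\Lambda)L/\kappa$. By Lemma \ref{cauchy}, the solution is a continuous function of $(L,t)\in[0,\infty)^2$. So $\varphi$ has a continuous real lift on this quadrant, independent of $L$ at $t=0$. Below, $O(1)$ denotes a quantity bounded independently of $L$.

Integrate the equation for $\ell_2$ over $[0,L/\kappa]$. Since $\ell_2>0$ and $b_1,b_3\ge0$, we get $\int_0^{L/\kappa}b_2\ge\frac34L-O(1)$. As $b_2\ge0$ at all times, the equation for $\varphi$ yields
\begin{equation}\label{wind}
\varphi(t_L)\ge\tfrac34L-\eta(1+\Lambda)L-O(1)\ge\tfrac12L-O(1).
\end{equation}

We now show that the first two walls are in contact at time $t_L$. Since $b_1\le C_0\kappa$,
\[
\ell_1(L/\kappa)\le\tfrac\alpha2(4C_0+5)L+O(1)=\tfrac\alpha2(\Lambda-1)L+O(1).
\]
Let $\ell^*=\log(8/\kappa)$. On any interval $[t,t']\subset[L/\kappa,\infty)$ where $\ell_1\ge\ell^*$, we have $b_1\le\kappa/2$, and therefore
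\[
\ell_1(t')-\ell_1(t)\le1-\tfrac\alpha2\kappa(t'-t).
\]
For large $L$, this shows that $\ell_1$ takes a value less than $\ell^*$ in $[L/\kappa,t_L]$. It also shows that $\ell_1\le\ell^*+1$ from then on. Thus $b_1(t_L)\ge\kappa/(2\e)>\kappa/6$, and \eqref{errors} gives $\re G_1(t_L)<0$.

So $\cos\varphi(t_L)<0$ for all large $L$. But $L\mapsto\varphi(t_L)$ is continuous, and it tends to $+\infty$ by \eqref{wind}. This contradiction proves that $N=1$.
\end{proof}

\subsection{Stability of a single wall, and conclusion}

We first show that, for $u\in\HH$ with $\|p\|$ small,
\begin{equation}\label{coer}
u\in\UU_1(\eta_0)\qquad\text{and}\qquad\|u-W^{Z_1(u)}\|_{H^1}\le C\|p\| .
\end{equation}
Since $m$ has a zero, we may assume after a translation and a rotation that $u(0)=M_0(0)$. The difference $v=u-M_0$ satisfies $v_x=-mv-v_1M_0+p$ and $M_0\cdot v=-|v|^2/2$. Hence
\[
\tfrac12(|v|^2)_x=-\big(\tanh x+\tfrac12v_1\big)|v|^2+p\cdot v .
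\]
For $x>0$, and as long as $|v|\le1$, this gives $|v(x)|\le2\int_0^x\e^{-(x-y)/2}|p(y)|\,dy$. The right-hand side is at most $2\|p\|$, so the bound holds for all $x>0$ if $\|p\|<1/2$. The case $x<0$ is symmetric. By Young's inequality and the equation for $v$, we get $\|v\|_{H^1}\le C\|p\|$. With \eqref{Zclose}, this proves \eqref{coer}.

\begin{proposition}\label{stab}
Let $0\le\bar\delta<1$. There are $\rho_0,C,c>0$ with the following property. Assume that $|\delta(t)|\le\bar\delta$ for all $t$ and that $\|u(0)-W^{Z^0}\|_{H^1}\le\rho\le\rho_0$, and set $s(t)=\int_0^t\delta$. Then there is $Z^\infty\in\C$ such that
\[
|Z^\infty-Z^0|\le C\rho,\qquad
\|u(t)-W^{Z^\infty-\mu s(t)}\|_{H^1}\le C\rho\,\e^{-ct}\quad(t\ge0).
\]
\end{proposition}

\begin{proof}
From $\tau=Dp-mp$ and $m_x=1-m^2+p\cdot\xi$, an integration by parts gives
\[
\|\tau\|^2=\|Dp\|^2+\|p\|^2+\int_\R(p\cdot\xi)|p|^2 .
\]
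Since $\|p\|_{L^\infty}^2\le\|p\|\|Dp\|$, the last term is at most $\|p\|(\|p\|^2+\|Dp\|^2)$ in modulus. So $\|\tau\|^2\ge(1-\|p\|)\|p\|^2$ when $\|p\|\le1$. By \eqref{energy}, as long as $\|p\|\le(1-\bar\delta)/2$,
\[
\frac12\frac d{dt}\|p\|^2\le-\alpha\|\tau\|^2+\alpha\bar\delta\|p\|^2\le-c\big(\|p\|^2+\|\tau\|^2\big).
\]
As $\|p(0)\|\le C\rho$, this inequality holds for all times if $\rho_0$ is small. It yields $\|p(t)\|+\int_t^{t+1}\|\tau\|\le C\rho\,\e^{-ct}$. By \eqref{mod} and \eqref{coer}, $|\dot Z_1+\mu\delta|\le C(\|p\|+\|\tau\|)$. Choose the lift of $Z_1$ with $|Z_1(0)-Z^0|\le C\rho$. Then $Z_1+\mu s$ has a limit $Z^\infty$, and
\begin{equation}\label{unif}
|Z_1(t)+\mu s(t)-Z^\infty|\le C\rho\,\e^{-ct}.
\end{equation}
We conclude with \eqref{coer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Decreasing $\delta_0$, we may assume that $\bar\delta=|\delta_*|+\delta_0<1$. Let $0<\rho\le\rho_0$. By Proposition \ref{main} and \eqref{coer}, a piecewise constant control bounded by $\delta_0$ steers $u_0$, in some time $T_1$, into the open $H^1$ ball of radius $\rho$ about a wall $W^{Z^0}$. Let $V$ be the open set of all data that this control steers into that ball.

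Continue with the control $\delta_*+a$ on $[T_1,T_2)$, where $|a|\le\delta_0$, and with $\delta_*$ on $[T_2,\infty)$. Note that $u^{\delta,\theta,\sigma}(t)=W^{\sigma+i\theta-\mu\delta t}$. By Proposition \ref{stab}, each solution starting in $V$ satisfies
\[
\|u(t)-u^{\delta_*,\theta',\sigma'}(t)\|_{H^1}\le C\rho\,\e^{-c(t-T_1)}\qquad(t\ge T_2),
\]
where
\[
\sigma'+i\theta'=Z^\infty+\mu\delta_*T_1-\mu a(T_2-T_1),\qquad |Z^\infty-Z^0|\le C\rho .
\]
For the solution starting from $u_0$, the number $Z^\infty$ depends continuously on $a$, by Lemma \ref{cauchy} and the uniform estimate \eqref{unif}. Take $T_2$ so large that $\sigma'>\sigma_*$ for $a=-\delta_0$ and $\sigma'<\sigma_*$ for $a=\delta_0$. Then choose $a$ such that $\sigma'=\sigma_*$, and let $\theta_*$ be the corresponding value of $\theta'$. For the other data in $V$ we have $|\theta'-\theta_*|+|\sigma'-\sigma_*|\le C\rho$.

For $t\ge T_2+1$, apply the last assertion of Lemma \ref{cauchy} on $[t-1,t]$, after a translation and a rotation. It bounds $u(t)-u^{\delta_*,\theta',\sigma'}(t)$ in $H^3$, uniformly in $t$ and in $u(0)\in V$. By interpolation,
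\begin{equation}\label{H2}
\|u(t)-u^{\delta_*,\theta',\sigma'}(t)\|_{H^2}\le C\sqrt\rho\,\e^{-c(t-T_1)/2}.
\end{equation}
Taking for $\rho$ a small multiple of $\min(\eps,1)$, and then $T\ge T_2+1$ large, we obtain \eqref{c1} and \eqref{c2}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

A strong field, followed by the opposite one, sends the wall far to the left and brings it back. We show that in the limit the stereographic coordinate evolves by a linear heat equation. A small change of the state in its left tail can be a very large change of this coordinate, and the heat flow carries that change to the rest of the wire.

\subsection{The system in stereographic coordinates}

Let
\[
\Sigma(w)=\frac{\big(1-|w|^2,\ -2\im w,\ 2\re w\big)}{1+|w|^2},\qquad w\in\C .
\]
This parametrization of $S^2\setminus\{-e_1\}$ is holomorphic for the complex structure used above, and $1/w$ is a coordinate near $-e_1$. We have $M_0=\Sigma(\e^{-x})$. The fields $\xi$ and $Du_x$ are represented by $-w$ and $w_{xx}-2\bar ww_x^2/(1+|w|^2)$. Hence $u=\Sigma(w)$ solves \eqref{LLc} if and only if
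\begin{equation}\label{stereo}
w_t=\mu\Big(w_{xx}-w-\frac{2\bar w\,(w_x^2-w^2)}{1+|w|^2}-\delta w\Big).
\end{equation}

Let $\CC$ be the set of functions $z=c\,\e^{-x}+f$ with $c\in\C\setminus\{0\}$ and $f\in H^1(\R,\C)$, with the topology of the pair $(c,f)$. Using the coordinate $1/z=\e^x/(c+\e^xf)$ near $-\infty$, one sees that $\Sigma$ maps $\CC$ continuously into $\HH$. Define
\[
P_t(c\,\e^{-x}+f)=c\,\e^{-x}+\e^{\mu t(\partial_x^2-1)}f .
\]

\begin{lemma}\label{linear}
Let $z_0\in\CC$, $T>0$ and $s_1\ge0$. Let $u_n$ be the solution starting from $\Sigma(z_0)$ with the control equal to $s_1/T+n$ on $[0,T/2)$ and to $s_1/T-n$ on $[T/2,T]$. Then $u_n(T)\to\Sigma(\e^{-\mu s_1}P_Tz_0)$ in $\HH$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The integral of the control is $s(t)=s_1t/T+n\min(t,T-t)$. Thus $\lambda_n(t)=\e^{-\alpha s(t)}$ lies in $(0,1]$ and tends to $0$ for $0<t<T$. Write $z_0=c\,\e^{-x}+f_0$, and look for $w=\e^{-\mu s(t)}z$ with $z=c\,\e^{-x}+f$. Since $z_x^2-z^2=(f_x+f)(f_x+f-2z)$, equation \eqref{stereo} becomes
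\begin{gather*}
f_t=\mu\big(f_{xx}-f+\mathcal N_n(f)\big),\\
\mathcal N_n(f)=A(\lambda_nz)(f_x+f)-\lambda_nB(\lambda_nz)(f_x+f)^2,
\end{gather*}
where $A(y)=4|y|^2/(1+|y|^2)$ and $B(y)=2\bar y/(1+|y|^2)$. These two functions are bounded and Lipschitz. By \eqref{GN}, for $|I|\le1$ the map $\mathcal N_n$ is Lipschitz from bounded sets of $Y(I)$ to $L^2(I\times\R)$, with a constant $O(|I|^{1/4})$ independent of $n$.

Let $f^0=P_tf_0\in Y(0,T)$. By dominated convergence, $\mathcal N_n(f^0)\to0$ in $L^2((0,T)\times\R)$. Divide $[0,T]$ into finitely many short intervals $I$, independent of $n$. On each of them in turn, for large $n$, the contraction principle in the unit ball of $Y(I)$ about $f^0$ gives a solution with
\[
\|f-f^0\|_{Y(I)}\le C\big(\|(f-f^0)(\inf I)\|_{H^1}+\|\mathcal N_n(f^0)\|_{L^2(I\times\R)}\big).
\]
So $f$ exists on $[0,T]$ for large $n$ and tends to $f^0$ in $Y(0,T)$. Using $1/w$ near $-\infty$, we see that $\Sigma(w)\in M_0+Y(0,T)$. By uniqueness $\Sigma(w)=u_n$, and the lemma follows because $s(T)=s_1$.
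\end{proof}

\subsection{Transitivity, and conclusion}

\begin{lemma}\label{trans}
Let $U,V$ be nonempty open subsets of $\HH$, and let $T>0$. Some state of $U$ is steered into $V$ at time $T$ by a control that is constant on each half of $[0,T]$.
\end{lemma}

\begin{proof}
\emph{Step 1: a dense class.} The maps $\Sigma(z)$, with $z$ smooth and equal to $\e^{-x}$ for large $|x|$, are dense in $\HH$. Indeed, by truncation, mollification and normalization, the smooth maps equal to $M_0$ outside a compact interval are dense. The image of such a map has zero area, so it avoids $-e_1$ after an arbitrarily small rotation. This rotation can be cut off on a bounded set outside the interval, where $M_0$ stays away from $-e_1$.

Choose $z_0,z_1$ of this type with $\Sigma(z_0)\in U$ and $\Sigma(z_1)\in V$. Choose $R$ so large that $z_0=\e^{-x}$ for $x\le-R$, and that $\Sigma(z)\in U$ for every $z\in\CC$ satisfying
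\begin{equation}\label{tail}
z=z_0\ \text{ on }[-R,\infty),\qquad \|1/z\|_{H^1(-\infty,-R)}\le3\e^{-R}.
\end{equation}
Put $a=-R-1$.

\emph{Step 2: the linear problem.} The space $P_T\,C_c^\infty(-\infty,a-1)$ is dense in $H^1(\R,\C)$. To see this, let $\phi\in H^{-1}$ annihilate it, for the bilinear pairing. The kernel of $P_T$ is even, so $P_T\phi$ vanishes on a half-line. As $\alpha>0$, the Fourier multiplier of $P_T$ has Gaussian decay, and $P_T\phi$ is analytic. Hence $P_T\phi=0$, and $\phi=0$.

It follows that there is a smooth function $\gamma_0$, equal to $1$ near $-\infty$ and to $0$ on $[a-1,\infty)$, such that $\Sigma(P_T(\e^{-x}\gamma_0))\in V$. Let
\[
\beta_-(x)=\min\{(a-x)_+,1\},\qquad \beta_+(x)=\min\{(x-a)_+,1\}.
\]
The range of $\gamma_0$ is compact and has zero area. Choose $\eta\in\C$ with $\re\eta>0$ such that $-\eta$ is outside this range, and set $\gamma=\gamma_0+\eta\beta_-$ and $\zeta=\e^{-x}\gamma\in\CC$. For $\eta$ small enough we still have $\Sigma(P_T\zeta)\in V$. On $(-\infty,a-1]$ the function $|\gamma|$ is bounded away from zero, and on $[a-1,a]$ we have $\gamma=\eta\beta_-$. So there is $c>0$ such that, for all large $K$,
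\begin{equation}\label{low}
|1+K\gamma|\ge c\,(1+K\beta_-)\quad\text{on }(-\infty,a].
\end{equation}

\emph{Step 3: the initial state.} For large $K$, define
\[
z^K=\frac{K(z_0+K\zeta)}{1+(K-1)\beta_+}\in\CC .
\]
This function equals $z_0$ on $[-R,\infty)$. On $[a,-R]$, its inverse $\e^x(1+(K-1)\beta_+)/K$ has $H^1$ norm at most $2\e^{-R}$. On $(-\infty,a]$, its inverse is $\e^x/(K(1+K\gamma))$, which tends to $0$ in $H^1$ by \eqref{low} and dominated convergence. Thus \eqref{tail} holds, and $\Sigma(z^K)\in U$, for large $K$.

On the other hand, since $\beta_+\zeta=0$,
\[
K^{-2}z^K=\zeta+\chi_Kz_0,\qquad \chi_K=\frac1{K(1+(K-1)\beta_+)} .
\]
The function $\chi_K$ is bounded by $1/K$ and is constant on each side of $[a,a+1]$. On that interval, $|\chi_K'|\le(1+(K-1)\beta_+)^{-2}$, which tends to $0$ in $L^2$. Hence $K^{-2}z^K\to\zeta$ in $\CC$, and $\Sigma(K^{-2}P_Tz^K)\in V$ for large $K$.

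Finally, take $K=\e^{\alpha\pi k}$ with $k$ a large integer, and $s_1=2\pi k$. Then $\e^{-\mu s_1}=K^{-2}$, and Lemma \ref{linear}, applied to $z^K$, gives the control.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $(V_k)$ be a countable base of nonempty open sets of $\HH$. Let $O_{k,n}$ be the set of states that can be steered into $V_k$ at time $1/n$ by a control with at most one switching. It is open by Lemma \ref{cauchy} and dense by Lemma \ref{trans}. By Baire's theorem, $\mathcal G=\bigcap_{k,n\ge1}O_{k,n}$ is a dense $G_\delta$ set.

Let $u_0\in\mathcal G$, and let $V$ be the open ball of radius $\eps$ about $u^*$. By Lemma \ref{trans}, some state is steered into $V$ at time $T$ by a control with one switching. By continuity there are $k$ and $n>1/T$ such that this control steers all of $V_k$ into $V$ at time $T-1/n$. First steer $u_0$ into $V_k$ in time $1/n$, and then apply this control. This proves (i).

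For (ii), use (i) to reach, at time $T/2$, the open $H^1$ ball of radius $\rho$ about $u^{\delta_*,\theta_*,\sigma_*}(T/2)$. The same control does this for all data near $u_0$. From then on, take $\delta=\delta_*$. Proposition \ref{stab} and the last assertion of Lemma \ref{cauchy}, applied on $[t-T/2,t]$, give \eqref{H2} for $t\ge T$. Here $T_1=T/2$, the constant $C$ depends on $T$ but not on $\rho$, and $|\theta'-\theta_*|+|\sigma'-\sigma_*|\le C\rho$. Choosing $\rho$ small gives \eqref{c1} and \eqref{c2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BOS} F. Bethuel, G. Orlandi, D. Smets, \emph{Slow motion for gradient systems with equal depth multiple-well potentials}, arXiv:0909.5315.

\bibitem{BS} F. Bethuel, D. Smets, \emph{The motion law of fronts for scalar reaction-diffusion equations with multiple wells: the degenerate case}, arXiv:1312.4980.

\bibitem{CL} G. Carbou, S. Labb\'e, \emph{Stability for static walls in ferromagnetic nanowires}, Discrete Contin. Dyn. Syst. Ser. B 6 (2006), 273--290.

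\bibitem{CLT} G. Carbou, S. Labb\'e, E. Tr\'elat, \emph{Control of travelling walls in a ferromagnetic nanowire}, Discrete Contin. Dyn. Syst. Ser. S 1 (2008), 51--59; arXiv:math/0609231.

\bibitem{CLT2} G. Carbou, S. Labb\'e, E. Tr\'elat, \emph{Smooth control of nanowires by means of a magnetic field}, Commun. Pure Appl. Anal. 8 (2009), 871--879.

\bibitem{CP} J. Carr, R. L. Pego, \emph{Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$}, Comm. Pure Appl. Math. 42 (1989), 523--576.

\bibitem{CKX} J.-M. Coron, J. Krieger, S. Xiang, \emph{Global controllability and stabilization of the wave maps equation from a circle to a sphere}, arXiv:2307.08329.

\bibitem{CX} J.-M. Coron, S. Xiang, \emph{Global controllability to harmonic maps of the heat flow from a circle to a sphere}, arXiv:2402.08990.

\bibitem{CF} R. C\^ote, G. Ferriere, \emph{Asymptotic stability of 2-domain walls for the Landau--Lifshitz--Gilbert equation in a nanowire with Dzyaloshinskii--Moriya interaction}, Int. Math. Res. Not. (2024), 3551--3600.

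\bibitem{CI} R. C\^ote, R. Ignat, \emph{Asymptotic stability of precessing domain walls for the Landau--Lifshitz--Gilbert equation in a nanowire with Dzyaloshinskii--Moriya interaction}, Comm. Math. Phys. 401 (2023), 2901--2957.

\bibitem{F} G. Ferriere, \emph{On the stationary solution of the Landau--Lifshitz--Gilbert equation on a nanowire with constant external magnetic field}, arXiv:2405.18829.

\bibitem{GRS} A. Goussev, J. M. Robbins, V. Slastikov, \emph{Domain wall motion in ferromagnetic nanowires driven by arbitrary time-dependent fields: an exact result}, Phys. Rev. Lett. 104 (2010), 147202.

\bibitem{JT} C. Jiao, H. M. Tai, \emph{Local exact controllability of Landau--Lifshitz--Gilbert equation}, arXiv:2606.18980.

\bibitem{J} R. Jizzini, \emph{Optimal stability criterion for a wall in a ferromagnetic wire in a magnetic field}, J. Differential Equations 250 (2011), 3349--3361.

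\bibitem{LN} M. Lakshmanan, K. Nakamura, \emph{Landau--Lifshitz equation of ferromagnetism: exact treatment of the Gilbert damping}, Phys. Rev. Lett. 53 (1984), 2497--2499.

\bibitem{Liu} Y. Liu, \emph{Control of harmonic map heat flow with an external field}, arXiv:1809.01447.

\bibitem{PT} Y. Privat, E. Tr\'elat, \emph{Control and stabilization of steady-states in a finite-length ferromagnetic nanowire}, ESAIM Control Optim. Calc. Var. 21 (2015), 301--323.

\end{thebibliography}

\end{document}
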